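\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\qed}{\hfill$\square$}

\title{Sub-Gaussian bounds for heavy-tailed stochastic\\
convex optimization on any compact convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We minimize a convex function on an arbitrary compact convex set from $n$
stochastic subgradients, whose laws lie in a known class with bounded means and
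directional variances at most $v$. With probability $1-\delta$, a thresholded
mixture of mirror descents has error of order at most
$\C{R}_n/n+\sqrt{v\log(\delta^{-1})/n}$, plus a term in $\log(\delta^{-1})/n$,
where $\C{R}_n$ is the sequential Rademacher complexity of the class. The
confidence level thus multiplies only one-dimensional moments, in every geometry.
The result extends to moments of order $p\in(1,2)$. When the class is given by a
bound on the second moment matrix and $n\geq\max\{d,\log(\delta^{-1})\}$, we deduce
the minimax deviations, up to numerical constants, on every compact convex subset
of $\R^d$.
\end{abstract}

\section{Introduction}

The mean of a random vector can be estimated, with probability $1-\delta$, with a
Euclidean error of order $\sqrt{T/n}+\sqrt{v\log(\delta^{-1})/n}$, where $T$ is the
trace of the covariance matrix and $v$ its largest eigenvalue \citep{LM19a}. The
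value of this bound is that complexity and confidence add up instead of
multiplying. \citet{CG18} obtain it, with additional remainder terms, by shrinking
the observations onto a ball and applying a PAC-Bayesian inequality to Gaussian
perturbations of the direction. \citet{LM19b} prove that the same separation holds
in any norm, with a Rademacher average as the complexity term.

One of the main uses of the threshold of Catoni and Giulini is in stochastic
optimization, where it is called gradient clipping. The problem is harder there,
since each observation has its own mean, which depends on the previous ones. In
Euclidean space, \citet{Das24} refine the argument of \citet{CG18} and obtain a
partial separation, in which $\log(\delta^{-1})$ is multiplied by $\sqrt{vT}$.
\citet{Liu25} improves this analysis and extends it to moments of order $p<2$, and
\citet{Zhang26} give matching upper and lower bounds for the leading statistical
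terms in that model. For other geometries, such as those for which mirror descent
was designed \citep{NY83}, the general bounds that we know of multiply the
confidence factor by a moment of the \emph{norm} of the noise
\citep{Nazin19,Nguyen23}. The two usual tools do not carry over. Gaussian
perturbations rely on a Hilbert structure, and the contraction principle used for
independent samples comes with logarithmic losses in its sequential form
\citep{RST15}.

We prove the separation for stochastic convex optimization with no assumption on
the geometry (Proposition~\ref{prop:main}). The complexity term is the one that
bounds the expected error of mirror descent, with no additional logarithm. The
proof rests on an elementary fact: a thresholded affine function lies below a
combination of two exponentials that touches it at a prescribed point of its
central part. A product of thresholded factors can therefore be bounded, step by
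step, by a mixture of exponentials of linear forms. This mixture takes the place of
the Gaussian perturbation, and it is also the algorithm.

We then show that a number of atoms polynomial in $n$ and $\delta^{-1}$ is enough
(Section~\ref{sec:sample}), and extend to general proximal setups the rates in
terms of an effective dimension (Section~\ref{sec:norm}). Under a bound on the
second moment matrix, we prove that the deviations are governed by the Gaussian
width and the diameter of the domain, with a matching lower bound when $n\geq d$
(Section~\ref{sec:width}). Section~\ref{sec:unif} gives a version for regret and
saddle points. The generality has a cost. The moment bounds and $\delta$ must be
known, the numerical constants are not sharp, and we do not obtain a running time
polynomial in $\log(\delta^{-1})$.

Several ingredients are borrowed. Sequential Rademacher complexities under
constraints on the laws come from \citet{RST11}, and their use as potentials from
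\citet{RSS12}. Weights that are affine in the instantaneous regret appear in
\citet{CMS07} and \citet{GSE14}. Copies of one learner run on different label
sequences serve as experts in \citet{BPS09}. Designing a threshold so that an
exponential moment depends only on the variance is the idea of \citet{Cat12}.

\section{Thresholding a mixture of mirror descents}
\label{sec:main}

Let $K\subset\R^d$ be compact and convex, with support function
$h(y)=\max_{x\in K}\ip{y,x}$, and let $f:K\to\R$ be a convex function with a
minimizer $x_*$. At step $t$ we choose a point $x_t\in K$, measurable with respect
to the past $\C{F}_{t-1}$, and an oracle returns an $\C{F}_t$-measurable vector
$g_t$. Write $\E_{t-1}$ for the expectation given $\C{F}_{t-1}$. We assume that
$m_t=\E_{t-1}(g_t)$ is a subgradient of $f$ at $x_t$, and that the conditional law
of $g_t$ belongs to a known class $\C{P}$ of integrable laws. For some
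$p\in(1,2]$ and $\sigma,B>0$, every $P\in\C{P}$, with mean $m_P$, is assumed to
satisfy
\begin{equation}
\label{eq:weak}
\int\bigl|\ip{g-m_P,x-x'}\bigr|^p\,\ud P(g)\leq\sigma^p
\quad\text{and}\quad
\bigl|\ip{m_P,x-x'}\bigr|\leq B,\qquad x,x'\in K.
\end{equation}
Both conditions bear on one direction at a time. Throughout, $L=\log(\delta^{-1})$,
and $c$, $C$ are positive numerical constants that may change from line to line.

The sequential Rademacher complexity of the class is
\[
\C{R}_n=\sup\;\E\Bigl(\max_{x\in K}\sum_{t=1}^n\varepsilon_t\ip{g_t,x}\Bigr).
\]
Here $g_t$ is drawn from a law of $\C{P}$ chosen in view of
$(g_s,\varepsilon_s)_{s<t}$, and $\varepsilon_t$ is then an independent uniform
sign. The supremum is over the measurable rules of choice that use countably many
laws.

For a convex function $\Psi:\R^d\to\R$, put
$\Delta(y,g)=\Psi(y+g)+\Psi(y-g)-2\Psi(y)\geq0$. We call $\Psi$ a
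\emph{potential of size $\Gamma$} when
\begin{equation}
\label{eq:pot}
h\leq\Psi\leq h+\Gamma
\quad\text{and}\quad
\int\Delta(y,g)\,\ud P(g)\leq\frac{2\Gamma}{n},\qquad y\in\R^d,\ P\in\C{P}.
\end{equation}
Let $z(y)$ be the subgradient of $\Psi$ at $y$ of least Euclidean norm. It belongs
to $K$. Indeed $\Psi(y)+s\ip{y',z(y)}\leq h(y)+sh(y')+\Gamma$ for all $s>0$, so
that $\ip{y',z(y)}\leq h(y')$ for all $y'$.

Given a potential and a parameter $\lambda>0$, the method maintains a finitely
supported probability measure $\rho_t$ on $\R^d$, where $\rho_0$ is the unit mass at
the origin. At step $t$, it queries
\[
x_t=\int z(y)\,\ud\rho_{t-1}(y),
\qquad\text{and puts}\qquad
u_t(x)=\lambda\ip{g_t,x_t-x}.
\]
An atom of $\rho_{t-1}$ with position $y$ and mass $\mu$ is then updated as follows,
with $u=u_t(z(y))$ and $\Delta=\Delta(y,g_t)$.
\begin{itemize}
\item If $|u|\leq1/4$ and $\lambda\Delta\leq1/4$, it is replaced by two atoms, at
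$y-g_t$ and $y+g_t$, with respective masses
$\mu e^{2\lambda\Delta}\bigl(\frac{1+u}{2}+\frac14\bigr)$ and
$\mu e^{2\lambda\Delta}\bigl(\frac{1+u}{2}-\frac14\bigr)$.
\item Otherwise it stays at $y$, with mass $3\mu/2$.
\end{itemize}
Dividing by the new total mass $Z_t$ gives $\rho_t$. The output is
$\wh{x}=\frac1n\sum_{t=1}^nx_t$.

\begin{prop}
\label{prop:main}
Assume \eqref{eq:weak} and $\C{R}_n<\infty$. Then there is a potential of size
$\C{R}_n$. Given any potential of size $\Gamma$ and any $\delta\in(0,1)$, take
\[
\lambda=\min\biggl\{\frac{1}{8B},\;\frac1\sigma\Bigl(\frac{L}{116\,n}\Bigr)^{1/p}\biggr\}.
\]
With probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
f(\wh{x})-f(x_*)\leq\frac{19\,\Gamma}{n}
+c_p\,\sigma\Bigl(\frac{L}{n}\Bigr)^{1-1/p}+\frac{9BL}{n},
\end{equation}
where $c_p=\frac{28}{13}\,116^{1/p}\leq250$, and $c_2\leq24$.
\end{prop}

\paragraph{Remarks}
Condition \eqref{eq:pot} implies $\C{R}_n\leq2\Gamma$, so that $\C{R}_n$ is the
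smallest size of a potential up to a factor two. It is also the condition under
which the textbook analysis of mirror descent, $x_t=z(-g_1-\dots-g_{t-1})$, bounds
the expected error by $3\Gamma/n$. The proposition turns every such bound into a
deviation bound with an additive, one-dimensional cost. We do not claim that
$\C{R}_n/n$ is the minimax rate for every class. The last term of \eqref{eq:main}
is dominated by the second as soon as $n\geq(B/\sigma)^pL$.

The usual potentials are explicit. Let $\Phi:K\to[0,D^2]$ be continuous and
$1$-strongly convex for a norm $\|\cdot\|$, and assume that
$\int\|g\|_*^2\,\ud P\leq M^2$ on $\C{P}$. By the duality between strong convexity
and smoothness, the function
$\Psi(y)=\max_{x\in K}\{\ip{y,x}+(D^2-\Phi(x))/\eta\}$ satisfies
$\Delta(y,g)\leq\eta\|g\|_*^2$. With $\eta=(D/M)\sqrt{2/n}$, it is a potential of size
\begin{equation}
\label{eq:prox}
\Gamma=DM\sqrt{n/2}.
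\end{equation}
For $p=2$ and $v=\sigma^2$, the bound becomes
\[
f(\wh{x})-f(x_*)\leq\frac{14\,DM}{\sqrt n}+24\sqrt{\frac{vL}{n}}+\frac{9BL}{n}.
\]
Take for instance the positive semidefinite $k\times k$ matrices of trace one, with
the entropy, for which $D^2=\log k$. Suppose that $M^2$ is of order $k$, while $v$
and $B$ are of order one, as happens with Wigner noise. Accuracy $\epsilon\leq1$ is
reached after $O\bigl((k\log k+L)/\epsilon^2\bigr)$ queries, whereas a bound in
$M\sqrt{L/n}$ asks for $kL/\epsilon^2$.

The method also resists outliers. Suppose that an adversary, who sees the past and
the current vector, replaces at most $\ell$ of the $g_t$ by arbitrary vectors. Then
the proposition holds with $L+\ell\log9$ in place of $L$, both in $\lambda$ and in
\eqref{eq:main}. This is checked at the end of the proof.

\paragraph{Proof}
We first build the potential. Put $U_0=h$ and
\[
U_{k+1}(y)=\sup_{P\in\C{P}}\int\frac{U_k(y+g)+U_k(y-g)}{2}\,\ud P(g).
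\]
By induction, $U_k$ is convex, $U_k\leq h+k\C{R}_1$ and
$U_k(y+y')\leq U_k(y)+h(y')$. It is finite since $\C{R}_1\leq\C{R}_n$, and convexity
gives $U_k\leq U_{k+1}$. The functions of $y$ under the supremum have a common
Lipschitz constant. The supremum is therefore approached, uniformly in $y$, by
choices of $P$ that are constant on the cells of a fine grid. Using these choices
for $k=n-1,\dots,0$ shows that $U_n(0)\leq\C{R}_n$. Hence
$h\leq U_k\leq h+\C{R}_n$ for $k\leq n$. The average
$\Psi=\frac1n\sum_{k=0}^{n-1}U_k$ satisfies the same inequalities, and
\[
\int\Delta(y,g)\,\ud P(g)\leq\frac2n\sum_{k=0}^{n-1}\bigl(U_{k+1}(y)-U_k(y)\bigr)
\leq\frac{2\C{R}_n}{n}.
\]
It is thus a potential of size $\C{R}_n$.

The analysis of the method uses the threshold function
\[
F(u)=\min\bigl\{\max\{1+u,\,1/2\},\,3/2\bigr\}.
\]

\begin{lemma}
\label{lem:scalar}
For $|u|\leq1/4$, $s\in\R$ and $p\in(1,2]$,
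\begin{align}
F(u+s)&\leq\Bigl(\frac{1+u}{2}+\frac14\Bigr)e^{2s}
+\Bigl(\frac{1+u}{2}-\frac14\Bigr)e^{-2s},\label{eq:up}\\
\frac{1}{F(u+s)}&\leq\frac{1}{1+u}-\frac{s}{(1+u)^2}+\frac{64}{9}|s|^p.\label{eq:down}
\end{align}
\end{lemma}

The right-hand side of \eqref{eq:up} is convex in $s$, with value $1+u$ and slope
$1$ at the origin, so it is at least $1+u+s$. Its minimum is
$\sqrt{(1+u)^2-1/4}>1/2$. This proves \eqref{eq:up}.

For \eqref{eq:down}, let $r(s)=1/F(u+s)-1/(1+u)+s/(1+u)^2$. When $|u+s|\leq1/2$, we
have $|s|\leq1$ and
\[
r(s)=\frac{s^2}{(1+u)^2(1+u+s)}\leq\frac{32}{9}|s|^p.
\]
On the half-line $u+s\leq-1/2$, the function $r$ is increasing and $|s|^p$ is
decreasing, so the same bound holds. When $u+s\geq1/2$, we have $s\geq1/4$ and
$r(s)\leq16s/9\leq64s^p/9$. The lemma is proved.

For $\beta>0$ and $x\in K$, consider the exponentials
$e_\beta(y,x)=\exp\bigl(\beta[\ip{y,x}-\Psi(y)]\bigr)$. By \eqref{eq:pot},
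\begin{equation}
\label{eq:range}
e_\beta(y,x)\leq1\quad\text{and}\quad e_\beta(0,x)\geq e^{-\beta\Gamma}.
\end{equation}
Since $\Psi(y-k)\geq\Psi(y)-\ip{k,z(y)}$, we have
$\Psi(y+k)\leq\Psi(y)+\ip{k,z(y)}+\Delta(y,k)$ for any $k\in\R^d$. Equivalently,
\begin{equation}
\label{eq:shift}
e_\beta(y,x)\exp\bigl(\beta\ip{k,x-z(y)}\bigr)\leq e^{\beta\Delta(y,k)}\,e_\beta(y+k,x).
\end{equation}
Put $V_t(x)=\int e_{2\lambda}(y,x)\,\ud\rho_t(y)$. The next lemma is our substitute
for the PAC-Bayesian inequality. It is deterministic, and $2\lambda\Gamma$ plays the
role of the relative entropy.

\begin{lemma}
\label{lem:path}
For any vectors $g_1,\dots,g_n$ and any $x\in K$,
$F(u_t(x))\,V_{t-1}(x)\leq Z_tV_t(x)$. Consequently
\[
\sup_{x\in K}\prod_{t=1}^nF\bigl(u_t(x)\bigr)\leq e^{2\lambda\Gamma}\prod_{t=1}^nZ_t.
\]
\end{lemma}

Consider an atom $y$ that splits. Apply \eqref{eq:up} with $u=u_t(z(y))$ and
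$s=\lambda\ip{g_t,z(y)-x}$, so that $u+s=u_t(x)$. Then apply \eqref{eq:shift} with
$\beta=2\lambda$ and $k=\mp g_t$. We get
\[
F\bigl(u_t(x)\bigr)\,e_{2\lambda}(y,x)\leq e^{2\lambda\Delta(y,g_t)}
\sum_{\pm}\Bigl(\frac{1+u}{2}\pm\frac14\Bigr)e_{2\lambda}(y\mp g_t,x).
\]
For an atom that stays, use $F\leq3/2$. Integrating with respect to $\rho_{t-1}$
gives the first claim. The second follows from $V_n\leq1$ and
$V_0\geq e^{-2\lambda\Gamma}$.

We now take expectations. Let $\bar u_t(x)=\lambda\ip{m_t,x_t-x}$ and
$s_t(x)=u_t(x)-\bar u_t(x)$. If $\lambda\leq1/(8B)$, then for any
$\C{F}_{t-1}$-measurable point $x\in K$,
\begin{equation}
\label{eq:mom}
|\bar u_t(x)|\leq1/8,\qquad\E_{t-1}\bigl(s_t(x)\bigr)=0,\qquad
\E_{t-1}\bigl(|s_t(x)|^p\bigr)\leq(\lambda\sigma)^p.
\end{equation}
With \eqref{eq:down}, applied at $u=\bar u_t(x)$, this gives
\begin{equation}
\label{eq:H}
\E_{t-1}\bigl(H_t(x)\bigr)\leq1+8(\lambda\sigma)^p,
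\qquad\text{where}\quad H_t(x)=\frac{1+\bar u_t(x)}{F(u_t(x))}\leq\frac94.
\end{equation}

\begin{lemma}
\label{lem:exp}
If $\lambda\leq1/(8B)$, then for any fixed $x\in K$,
\[
\E\biggl(\prod_{t=1}^n\bigl(1+\lambda\ip{m_t,x_t-x}\bigr)\biggr)
\leq\exp\bigl(17\lambda\Gamma+116\,n(\lambda\sigma)^p\bigr).
\]
\end{lemma}

Let $\omega$ be the factor by which step $t$ multiplies the total mass of the atom
$y$. Write $u$, $s$ and $\Delta$ for $u_t(z(y))$, $s_t(z(y))$ and $\Delta(y,g_t)$.
There are three cases.
\begin{itemize}
\item If the atom splits, then
$\omega-1-u=(1+u)(e^{2\lambda\Delta}-1)\leq5(\sqrt e-1)\lambda\Delta\leq\frac{13}{4}\lambda\Delta$.
\item If $|u|\leq1/4$ and $\lambda\Delta>1/4$, then
$\omega-1-u\leq3/4\leq3\lambda\Delta$.
\item If $|u|>1/4$, then $|s|>1/8$, and
$\omega-1-u\leq5/8+|s|\leq6|s|\leq48|s|^p$.
\end{itemize}
The choice of $x_t$ ensures that $\int u_t(z(y))\,\ud\rho_{t-1}(y)=0$. Therefore
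$Z_t\leq1+\zeta_t$, where
\[
\zeta_t=\int\Bigl(\frac{13}{4}\lambda\Delta(y,g_t)+48\,|s_t(z(y))|^p\Bigr)\ud\rho_{t-1}(y)\geq0.
\]
By \eqref{eq:pot} and \eqref{eq:mom},
\begin{equation}
\label{eq:zeta}
\E_{t-1}(\zeta_t)\leq\frac{13\lambda\Gamma}{2n}+48(\lambda\sigma)^p.
\end{equation}
Put $Q_t=Z_tH_t(x)\leq H_t(x)+9\zeta_t/4$. From \eqref{eq:H}, \eqref{eq:zeta} and
Lemma~\ref{lem:path},
\begin{equation}
\label{eq:Q}
\E_{t-1}(Q_t)\leq1+\frac{15\lambda\Gamma}{n}+116(\lambda\sigma)^p
\quad\text{and}\quad
\prod_{t=1}^n\bigl(1+\bar u_t(x)\bigr)\leq e^{2\lambda\Gamma}\prod_{t=1}^nQ_t.
\end{equation}
The lemma follows by successive conditioning.

The function $f$ has not been used so far. For later use, we allow a bias in the
last step.

\begin{lemma}
\label{lem:bias}
Let the conditional laws of the $g_t$ belong to $\C{P}$, and choose $\lambda$ as in
Proposition~\ref{prop:main}. Assume that, for a fixed $x\in K$ and a constant
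$b\geq0$, some random variables $\C{E}_t$ satisfy
$0\leq\C{E}_t\leq\ip{m_t,x_t-x}+b$. With probability at least $1-\delta$,
$\frac1n\sum_{t=1}^n\C{E}_t$ is at most the right-hand side of \eqref{eq:main}
plus $2b$.
\end{lemma}

For $|u|\leq1/8$ we have $\log(1+u)\geq u-|u|/14$, by concavity and a check of the
endpoints. As $u-|u|/14$ is increasing on $\R$,
\[
\log\bigl(1+\bar u_t(x)\bigr)\geq\frac{\lambda(13\,\C{E}_t-15\,b)}{14}.
\]
By Lemma~\ref{lem:exp} and Markov's inequality, with probability at least $1-\delta$,
\begin{equation}
\label{eq:last}
\frac1n\sum_{t=1}^n\C{E}_t\leq\frac{14}{13}\biggl(\frac{17\,\Gamma}{n}
+116\lambda^{p-1}\sigma^p+\frac{L}{\lambda n}\biggr)+2b.
\end{equation}
With our choice of $\lambda$, the last two terms in the parentheses add up to at most
$2\cdot116^{1/p}\sigma(L/n)^{1-1/p}+8BL/n$. This proves the lemma.

Proposition~\ref{prop:main} is the case $x=x_*$, $b=0$ and
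$\C{E}_t=f(x_t)-f(x_*)$, combined with Jensen's inequality.

Finally, consider outliers. Whatever the input, $Z_t\in[3/4,5\sqrt e/4]$ and
$F\in[1/2,3/2]$. Given the past, replacing $g_t$ therefore multiplies $Q_t$ by at
most $9$. If each $Q_t$ is evaluated at the genuine vector $g_t$, the first
inequality of \eqref{eq:Q} is unchanged and the second holds with an additional
factor $9^\ell$. This adds $\ell\log9$ to $L$ in \eqref{eq:last}. \qed

\section{Sampling the mixture}
\label{sec:sample}

The measure $\rho_t$ may have $2^t$ atoms. We reduce their number by resampling, as
in particle methods \citep{DM04}, while keeping a small mass at the origin, in the
manner of \citet{HW98}. After each update, draw $y_1,\dots,y_N$ independently from
$\rho_t$. Continue with the measure $\wt\rho_t$ that gives mass $1/(n+1)$ to the
origin and shares the rest equally between the $y_i$.

\begin{prop}
\label{prop:sample}
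In the setting of Proposition~\ref{prop:main}, let $\delta\leq1/e$ and
$\gamma\in(0,1]$. Take
\[
N=\bigl\lceil n(n+1)\delta^{-\gamma}\bigr\rceil,\qquad
\lambda=\min\biggl\{\frac1{8B},\;\frac1\sigma\Bigl(\frac{L+2}{116\,n}\Bigr)^{1/p},\;
\frac{\gamma L}{2\Gamma}\biggr\}.
\]
The sampled method makes $n$ queries and $O(n^3\delta^{-\gamma})$ evaluations of
$\Psi$ and $z$. With probability at least $1-\delta$,
\[
f(\wh x)-f(x_*)\leq\Bigl(19+\frac7\gamma\Bigr)\frac\Gamma n
+c_p\,\sigma\Bigl(\frac{L+2}{n}\Bigr)^{1-1/p}+\frac{9B(L+2)}{n}.
\]
\end{prop}

\paragraph{Remark}
For the potential leading to \eqref{eq:prox}, an evaluation is one ordinary mirror
step.

\paragraph{Proof}
Let $V_t$ and $\wt V_t$ be the integrals of $e_{2\lambda}(\cdot,x_*)$ with respect to
$\rho_t$ and $\wt\rho_t$, with $\wt\rho_0=\rho_0$. Condition on everything that
precedes the $t$-th resampling, and let $\nu$ be the conditional mean of $\wt V_t$.
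By \eqref{eq:range},
\[
\nu\geq\frac{nV_t}{n+1},\qquad\mathrm{Var}(\wt V_t)\leq\frac\nu N,\qquad
\wt V_t\geq\frac{e^{-2\lambda\Gamma}}{n+1}\geq\frac nN.
\]
The identity
\[
\frac{\nu}{\wt V_t}=1-\frac{\wt V_t-\nu}{\nu}+\frac{(\wt V_t-\nu)^2}{\nu\wt V_t}
\]
then shows that the conditional mean of $V_t/\wt V_t$ is at most $(1+1/n)^2$.

The one-step bounds of Section~\ref{sec:main} are valid whatever the current
measure. Hence $W_t=\wt V_t^{-1}\prod_{s\leq t}(1+\bar u_s(x_*))$ satisfies
$W_t\leq W_{t-1}Q_tV_t/\wt V_t$, where $Q_t$ obeys the first inequality of
\eqref{eq:Q}. Since $W_0\leq e^{2\lambda\Gamma}$ and $\wt V_n\leq1$,
Lemma~\ref{lem:exp} holds at $x_*$ with an additional factor $e^2$, and
\eqref{eq:last} holds with $L+2$ in place of $L$. The new constraint on $\lambda$
adds at most
$\frac{14}{13}\cdot\frac{2\Gamma(L+2)}{\gamma Ln}\leq\frac{7\Gamma}{\gamma n}$
to the bound. \qed

\section{Using a moment of the norm}
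\label{sec:norm}

When the variance is infinite, we discard the very large vectors before applying
\eqref{eq:prox}.

\begin{prop}
\label{prop:norm}
Let $\Phi:K\to[0,D^2]$ be continuous and $1$-strongly convex for a norm
$\|\cdot\|$. Assume \eqref{eq:weak}, and that $\|m_P\|_*\leq G$ and
$\int\|g-m_P\|_*^p\,\ud P\leq S^p$ for all $P\in\C{P}$, with known positive
constants. Define the effective dimension $r=D^2S^2/\sigma^2$. If $1\leq L\leq n$,
there is a method making at most $n$ queries such that, with probability at least
$1-\delta$,
\[
f(\wh x)-f(x_*)\leq C\biggl(\frac{D(G+S)}{\sqrt n}
+\sigma\Bigl(\frac{r+L}{n}\Bigr)^{1-1/p}+\frac{BL}{n}\biggr).
\]
\end{prop}

\paragraph{Remark}
On a Euclidean ball, $r$ is the effective dimension of \citet{Liu25} up to a
numerical factor. The confidence term in Theorem~1 of that paper is larger than ours
by a factor of order $r^{(1-1/p)/2}$. In view of \citet{Zhang26}, we claim no
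novelty for the leading terms in the Euclidean case. What is new is that the norm is
arbitrary.

\paragraph{Proof}
Let $q=\min\{r/n,1/120\}$. Keep an answer $g$ if $\|g\|_*\leq G+Sq^{-1/p}$, and
otherwise repeat the query. By Markov's inequality, each answer is discarded with
conditional probability at most $q$.

Given all that precedes it, and given that it is kept, an answer has the law $P'$
obtained by conditioning some $P\in\C{P}$ on the above event. By H\"older's
inequality,
\[
|\ip{m_{P'}-m_P,x-x'}|\leq b:=2\sigma q^{1-1/p},\qquad x,x'\in K.
\]
The laws $P'$ satisfy \eqref{eq:weak} with $4\sigma$ and $B+b$. A kept vector
satisfies $\|g\|_*\leq G+\min\{\|g-m_P\|_*,Sq^{-1/p}\}$, so that
\[
\int\|g\|_*^2\,\ud P'\leq M^2:=2G^2+4S^2q^{1-2/p}.
\]
Run the method of Section~\ref{sec:main} on $\lceil n/2\rceil$ kept vectors, with
failure probability $\delta/2$. By Lemma~\ref{lem:bias} and \eqref{eq:prox}, its
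error is at most
\[
C\bigl(DM/\sqrt n+\sigma(L/n)^{1-1/p}+BL/n+b\bigr).
\]
Here $b\leq2\sigma(r/n)^{1-1/p}$. Moreover $DSq^{1/2-1/p}/\sqrt n$ equals
$\sigma(r/n)^{1-1/p}$ when $q=r/n$, and is at most $CDS/\sqrt n$ otherwise. This is
the announced bound.

The run needs more than $n$ queries only if more than half of the first $n$ answers
are discarded. This has probability at most $2^nq^{n/2}\leq(2e)^{-n}\leq\delta/2$,
and in that case we stop and return any point of $K$. \qed

\section{Matching the Gaussian width}
\label{sec:width}

Let $\Sigma$ be a known positive definite matrix, and let $\C{P}_\Sigma$ be the class
of all laws such that $\int gg^\top\ud P\preceq\Sigma$. Assume that $K$ has more than
one point, and put
\[
v=\max_{x,x'\in K}\ip{x-x',\Sigma(x-x')},\qquad
w=\E\bigl(h(\xi)\bigr),\quad\xi\sim\C{N}(0,\Sigma).
\]

\begin{prop}
\label{prop:width}
Let $e^{-n}\leq\delta<1/16$. There is a method making $n$ queries such that, for any
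$f$ and any oracle with laws in $\C{P}_\Sigma$, with probability at least $1-\delta$,
\[
f(\wh x)-f(x_*)\leq C\,\frac{w+\sqrt{vL}}{\sqrt n}.
\]
Conversely, assume that $n\geq d$. For any method making $n$ queries, randomized or
not, there are a linear function $f$ and a Gaussian oracle in $\C{P}_\Sigma$ such
that $f(\wh x)-f(x_*)\geq c\,(w+\sqrt{vL})/\sqrt n$ with probability greater than
$\delta$.
\end{prop}

\paragraph{Remarks}
In this range, the worst heavy-tailed oracle costs only a constant factor over
Gaussian ones, on every compact convex set. The upper bound holds in any dimension,
but we make no claim about its computational cost. Its proof thresholds each
increment of a generic chaining at its own level. Combining chaining with robust
estimates of the increments is an idea used by \citet{BM25} for independent samples.

\paragraph{Proof}
By a linear change of variables, we may assume that $\Sigma$ is the identity. Write
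$|\cdot|$ for the Euclidean norm, so that $|m_t|\leq1$.

Let $A$ be a finite $(w/\sqrt n)$-net of $K$. The majorizing measure theorem
\citep[Theorem~2.4.1]{Tal14} provides maps $\pi_j:A\to A$, taking at most $2^{2^j}$
values and equal to the identity for large $j$, such that
\[
\sum_{j\geq0}2^{j/2}|a-\pi_j(a)|\leq Cw,\qquad a\in A.
\]
Let $j_0\geq0$ be the least integer with $2^{j_0}\geq w^2/v$. Since
$w^2\geq v/(2\pi)$, we have $2^{j_0}v\leq2\pi w^2$. Fix $a_0\in A$, and put
$\theta_{j_0}(a)=\pi_{j_0}(a)-a_0$ and $\theta_j(a)=\pi_j(a)-\pi_{j-1}(a)$ for
$j>j_0$. The map $\theta_j$ takes at most $4^{2^j}$ values, and, with sums over
$j\geq j_0$,
\begin{equation}
\label{eq:chain}
\sum_j\theta_j(a)=a-a_0,\qquad\sum_j2^{j/2}|\theta_j(a)|\leq Cw,\qquad
\sum_j|\theta_j(a)|\leq C\sqrt v.
\end{equation}
Let $[s]_\tau$ be the projection of the real number $s$ on $[-\tau,\tau]$. Map each
$g\in\R^d$ to the vector $\wt g\in\R^A$ with coordinates
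\[
\wt g(a)=\sum_j\bigl[\ip{g,\theta_j(a)}\bigr]_{\tau_j(a)},\qquad
\tau_j(a)=|\theta_j(a)|\sqrt{n2^{-j}}.
\]
As $|s-[s]_\tau|\leq s^2/\tau$, it follows from \eqref{eq:chain} that, for
$P\in\C{P}_\Sigma$,
\begin{equation}
\label{eq:lift}
\Bigl|\int\wt g(a)\,\ud P-\ip{m_P,a-a_0}\Bigr|\leq\frac{Cw}{\sqrt n},\qquad
\int\wt g(a)^2\,\ud P\leq Cv.
\end{equation}

We use Section~\ref{sec:main} on the simplex of probability vectors on $A$, with the
class of the laws of $\wt g$. By \eqref{eq:lift}, this class satisfies
\eqref{eq:weak} with $p=2$ and $\sigma=B=C\sqrt v$. To bound its complexity, consider
a nonzero value $\theta$ of $\theta_j$, with threshold $\tau$, and let
$Y_t=\varepsilon_t[\ip{g_t,\theta}]_\tau/\tau$. Given the past, $Y_t$ is symmetric,
bounded by one, and of variance at most $2^j/n$. Since $\cosh y\leq1+y^2$ on
$[-1,1]$, we get $\E\exp(\sum_tY_t)\leq\exp(2^j)$. Let $s\geq4$. Outside an event of
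probability at most
\[
\sum_j4^{2^j}e^{-(s-1)2^j}\leq2e^{3-s},
\]
we thus have $\sum_tY_t\leq s2^j$ for all $j$ and all $\theta$. By \eqref{eq:chain},
this implies $\max_a\sum_t\varepsilon_t\wt g_t(a)\leq Csw\sqrt n$. Integrating in $s$
gives $\C{R}_n\leq Cw\sqrt n$.

When the method on the simplex chooses $\alpha_t$, we query
$x_t=\sum_a\alpha_t(a)\,a$ and hand it $\wt g_t$. Let $\alpha_*$ be the vertex
corresponding to a point of $A$ nearest to $x_*$. By \eqref{eq:lift},
\[
0\leq f(x_t)-f(x_*)\leq\ip{m_t,x_t-x_*}
\leq\ip{\E_{t-1}(\wt g_t),\alpha_t-\alpha_*}+Cw/\sqrt n.
\]
Lemma~\ref{lem:bias} and $L\leq n$ give the upper bound.

For the lower bound, take $f(x)=\ip{m,x}$ and independent answers with law
$\C{N}(m,I_d/2)$, which belongs to $\C{P}_\Sigma$ when $|m|^2\leq1/2$. The error is
$\C{E}(m)=\ip{m,\wh x}+h(-m)$. We use two classical arguments.

First let $m_0$ be parallel to a diameter of $K$, with $|m_0|^2=L/(8n)$. Then
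$\C{E}(m_0)+\C{E}(-m_0)\geq|m_0|\sqrt v$. The Kullback--Leibler divergence between
the laws $\mathbb{P}_\pm$ of the sample under $\pm m_0$ is $L/2$. By the
Bretagnolle--Huber inequality \citep[Lemma~2.6]{Tsy09}, any event $E$ satisfies
$\mathbb{P}_+(E)+\mathbb{P}_-(E^c)\geq e^{-L/2}/2>2\delta$. For one of the two signs,
the error is therefore at least $\sqrt{vL/(32n)}$ with probability greater than
$\delta$. This is enough when $w<18\sqrt v$.

Assume now that $w\geq18\sqrt v$, and translate $K$ so that it contains the origin.
Draw $m$ from $\C{N}(0,s^2I_d)$, with $s^2=1/(16n)$. The posterior mean $\wh m$ has
law $\C{N}(0,s^2I_d/9)$, and $m-\wh m$ is centered and independent of $\wh x$. We have
\[
\C{E}(m)\geq W:=h(-m)-h(-\wh m)+\ip{m-\wh m,\wh x},\qquad\E(W)=2sw/3.
\]
Each of the three terms has variance at most $s^2v$. For the first two, this is the
Gaussian Poincar\'e inequality, since $h$ is $\sqrt v$-Lipschitz. By Chebyshev's
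inequality, $W\leq sw/3$ with probability at most $81v/w^2\leq1/4$. Also
$|m|^2>1/2$ with probability at most $d/(8n)\leq1/8$. Hence, for some $m$ with
$|m|^2\leq1/2$, the error is at least $w/(12\sqrt n)$ with probability at least
$5/8$. The larger of the two lower bounds gives the result. \qed

\section{Comparing with the best point in hindsight}
\label{sec:unif}

Lemma~\ref{lem:exp} concerns a fixed point $x$. A second mixture, used only in the
analysis, makes the bound uniform.

\begin{prop}
\label{prop:unif}
Let $(g_t)$ be any adapted sequence whose conditional laws belong to a class
satisfying \eqref{eq:weak}, and let $1\leq L\leq n$. Run the method of
Section~\ref{sec:main} with a potential of size $\Gamma$ and
$\lambda=\min\bigl\{(8B)^{-1}\sqrt{L/n},\ \sigma^{-1}(L/n)^{1/p}\bigr\}$.
With probability at least $1-\delta$,
\[
\max_{x\in K}\frac1n\sum_{t=1}^n\ip{m_t,x_t-x}\leq
C\biggl(\frac\Gamma n+\sigma\Bigl(\frac Ln\Bigr)^{1-1/p}+B\sqrt{\frac Ln}\biggr).
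\]
\end{prop}

\paragraph{Remarks}
The left-hand side bounds the average regret in online convex optimization against an
adaptive adversary. It also bounds the duality gap of $\wh x$ in a convex-concave
saddle point problem, when $m_t$ is a value at $x_t$ of the associated monotone
operator. The term in $B$ is larger than in \eqref{eq:main}, because the proof can no
longer use the sign of $\ip{m_t,x_t-x}$.

\paragraph{Proof}
By Lemma~\ref{lem:path}, for all $x\in K$,
\begin{equation}
\label{eq:two}
\prod_{t=1}^n\bigl(1+\bar u_t(x)\bigr)\leq e^{2\lambda\Gamma}\prod_{t=1}^nZ_t\,\prod_{t=1}^nH_t(x).
\end{equation}
We bound the last product by a mixture of the functions $e_{7\lambda}(y,\cdot)$,
started again from the unit mass at the origin.

For $|u|\leq1/4$, put $b_\pm=\frac12\mp\frac1{10(1+u)}$. The function
$b_+e^{5s}+b_-e^{-5s}$ has value $1$ and slope $-1/(1+u)$ at the origin, and its
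second derivative is at least $50\sqrt{b_+b_-}\geq24$. By \eqref{eq:down} with
exponent $2$,
\begin{equation}
\label{eq:inv}
\frac{1+u}{F(u+s)}\leq1-\frac{s}{1+u}+9s^2\leq b_+e^{5s}+b_-e^{-5s}.
\end{equation}
Consider an atom $y$ at step $t$. Write $z=z(y)$, $u=u_t(z)$, $\bar u=\bar u_t(z)$ and
$\Delta'=\Delta(y,g_t)+\Delta(y,m_t)$. Suppose first that $|u|\leq1/4$ and
$\lambda\Delta'\leq1$. Combining \eqref{eq:inv} with
\[
1+\bar u_t(x)\leq(1+\bar u)\exp\Bigl(\frac{\lambda\ip{m_t,z-x}}{1+\bar u}\Bigr),
\]
we obtain
\[
H_t(x)\leq H_t(z)\sum_\pm b_\pm\exp\bigl(7\lambda\ip{k_\pm,x-z}\bigr),\qquad
k_\pm=\mp\frac57g_t-\frac{m_t}{7(1+\bar u)}.
\]
The vectors $k_\pm$ lie in the convex hull of $0$, $\pm g_t$ and $-m_t$. Since
$\Delta(y,\cdot)$ is convex, even and zero at the origin,
$\Delta(y,k_\pm)\leq\Delta'$. Then \eqref{eq:shift} gives
\[
H_t(x)\,e_{7\lambda}(y,x)\leq H_t(z)\,e^{7\lambda\Delta'}\sum_\pm b_\pm\,e_{7\lambda}(y+k_\pm,x),
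\qquad x\in K.
\]
We split the atom according to this inequality. In all other cases, we leave it in
place and multiply its mass by $9/4$, which bounds $H_t$. If $Z_t'$ is the
normalizing constant, we get as in Lemma~\ref{lem:path}
\[
\sup_{x\in K}\prod_{t=1}^nH_t(x)\leq e^{7\lambda\Gamma}\prod_{t=1}^nZ_t'.
\]

In every case, the total mass of the atom is multiplied by at most
$H_t(z)+C\bigl(\lambda\Delta'+|s_t(z)|^p\bigr)$, because $|u|>1/4$ implies
$|s_t(z)|>1/8$. By Jensen's inequality and \eqref{eq:pot},
$\E_{t-1}(\Delta')\leq4\Gamma/n$. In view of \eqref{eq:mom}, \eqref{eq:H} and
\eqref{eq:zeta}, both $\E_{t-1}(Z_t')$ and $\E_{t-1}(Z_t)$ are at most
$1+C\bigl(\lambda\Gamma/n+(\lambda\sigma)^p\bigr)$. Apply Markov's inequality to
$\prod_tZ_t$ and to $\prod_tZ_t'$, and return to \eqref{eq:two}. With probability at
least $1-\delta$, for all $x\in K$,
\[
\sum_{t=1}^n\log\bigl(1+\bar u_t(x)\bigr)\leq C\bigl(\lambda\Gamma+n(\lambda\sigma)^p\bigr)+2\log(2/\delta).
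\]
It remains to use $\log(1+\bar u_t(x))\geq\bar u_t(x)-\lambda^2B^2$ and to divide by
$\lambda n$. \qed

\end{document}
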